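# One pre-treatment period identifies treatment effects for exponential-family outcomes, outside six exceptional families

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst with one outcome measured before an intervention must decide whether to difference it or to match on it. Under latent confounding both choices can be biased. Ham and Miratrix showed that the better choice depends on the outcome's reliability, which their guideline takes as given when there is only one pre-treatment period. We determine when two periods reveal both the reliability and the treatment effect.

We assume that treatment and the two untreated outcomes are independent given a latent confounder, and that the outcomes have smooth densities and admit a smooth balancing score. Equivalently, each outcome follows an exponential family in the confounder. The two families, the confounder's distribution and the selection rule are unknown, and nothing is assumed stable over time.

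For scalar outcomes we give a necessary and sufficient condition for the counterfactual distribution to be identified under every selection rule. Identification fails exactly when the confounder's posterior among controls lies in one of Morris's six quadratic-variance families, apart from one binomial case that remains identified. The normal model is one of the six. For vector outcomes and a confounder of unknown dimension, identification holds whenever the natural parameter is bounded and puts no mass on any hyperplane. Under tail conditions we also derive the bias of matching on a canonical scale. We estimate the effect on that scale at the root-$n$ rate when the unknown measurement functions lie in a known finite-dimensional space.

## 1 Introduction

Suppose some schools change principals, and we have one test score for every school before the change and one after. The affected schools may differ from the rest in a latent trait whose influence on scores changes over time. A Difference in Differences (DiD) analysis is then biased, because trends are not parallel. Matching on the earlier score is also biased, because the score is noisy and the matched controls regress toward their own mean (Daw and Hatfield, 2018).

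Ham and Miratrix (2022) quantify this dilemma in a linear normal model. Let the trait have slopes $\beta_0$ and $\beta_1$ in the two periods and mean imbalance $\delta$ between the groups. DiD has bias $(\beta_1-\beta_0)\delta$, and matching has bias $\beta_1\delta(1-r)$, where $r$ is the reliability of the earlier score. They estimate $r$ from two pre-treatment periods with equal slopes. With one such period they ask the analyst to supply it. We ask whether this is a limit of the two-period design or a feature of the normal model.

Earlier work falls into three groups. The first compares biased estimators without identifying the effect (Ham and Miratrix, 2022; Ge and Ham, 2025). The second identifies it from two periods by holding the distribution of the unobservables fixed over time (Athey and Imbens, 2006; Botosaru, Muris and Pendakur, 2023). This rules out a change in reliability.

The third group identifies the latent structure, and its general results need three measurements (Hu and Schennach, 2008; Freyberger, 2018; Ishimaru, 2026). For the class we study, exponential families with unknown sufficient statistics, the closest result we know also requires at least three conditionally independent observations (arXiv:2612.49199). Two measurements are known to suffice when more is specified in advance. Examples are errors that are additive on the observed scale (Reiersøl, 1950; Kotlarski, 1967; Schennach and Hu, 2013) and proportional hazards (Honoré, 1993). In general they do not suffice, even for a binary latent variable (Hall and Zhou, 2003).

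We settle the two-measurement problem for scalar outcomes from unknown smooth exponential families. Section 2 shows that this class arises from one requirement, that a score exists which balances the latent confounder. Section 3 gives the classification. The control group determines the score, the reliability and the rest of the latent structure, except in six families. Three convenient models are among the exceptions: a normal trait with normal errors, a gamma frailty, and two latent classes with bounded likelihood ratios.

Section 4 treats two blocks of outcomes and a confounder of unknown dimension, and proves identification for every bounded confounder with a density. Section 5 returns to the decision to match. All proofs are in the appendices.

## 2 A Working Model for Two Periods

### 2.1 Latent Confounding and Balancing Scores

Each unit has a latent variable $\xi$ in an arbitrary measurable space and a treatment indicator $Z$. It has a pre-treatment outcome $Y_0=Y_0(0)$ and post-treatment potential outcomes $Y_1(0)$ and $Y_1(1)$. We observe $Z$, $Y_0$ and $Y_1=Y_1(Z)$. The outcome $Y_t(0)$ takes values in a connected open set $\mathcal Y_t\subseteq\mathbb R^{d_t}$. We place no restriction on $Y_1(1)$. Everything may be read conditionally on observed covariates.

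**Assumption 1 (Latent confounding).** Given $\xi$, the variables $Y_0$, $Y_1(0)$ and $Z$ are mutually independent, and $0<P(Z=1\mid\xi)<1$. The conditional density $p_t(y\mid\xi)$ of $Y_t(0)$ is positive and $C^1$ in $y\in\mathcal Y_t$. The two outcomes are not independent among controls.

**Assumption 2 (A balancing score exists).** For some $k$ there is a $C^1$ map $S:\mathcal Y_0\times\mathcal Y_1\to\mathbb R^k$, whose Jacobians in $y_0$ and in $y_1$ each have rank $k$ everywhere, such that every likelihood ratio
$$\frac{p_0(y_0\mid\xi)\,p_1(y_1\mid\xi)}{p_0(y_0\mid\xi')\,p_1(y_1\mid\xi')}$$
is a function of $S(y_0,y_1)$.

Under Assumption 2, treated and control units with the same value of $S(Y_0,Y_1(0))$ have the same distribution of untreated outcomes, however selection depends on $\xi$. With equal slopes and equal normal errors, $S$ is the average of the two outcomes, which Oldham (1962) proposed as a remedy for regression to the mean. We assume only that such a score exists. Its form is unknown, and its value is unobserved for treated units.

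**Lemma 2.1 (Canonical form).** Under Assumptions 1 and 2 there are an integer $q\ge1$ and a vector $\theta=\theta(\xi)\in\mathbb R^q$, not concentrated on a hyperplane, such that almost surely
$$p_t(y\mid\xi)=\nu_t(y)\,e^{\theta^\top h_t(y)}/C_t(\theta),\qquad t=0,1. \tag{1}$$
Here $\nu_t$ is positive and $C^1$, $h_t$ is $C^1$ with Jacobian of rank $q$ everywhere, and $C_t$ is a normalizing constant. Conversely, (1) satisfies Assumption 2 with $S=h_0(y_0)+h_1(y_1)$.

This is a version of the Koopman–Pitman–Darmois theorem (Barankin and Maitra, 1963), whose use in latent variable models is due to Bartholomew (1984). From now on $\theta$ is the confounder and $S=h_0+h_1$. Hyperplanes are always affine.

**Remark 2.1 (Scope).** Model (1) includes normal errors with period-specific slopes and variances, observed through unknown smooth increasing transformations. It includes proportional hazards with unknown baselines. It also includes exponential tilts of any smooth positive density on a bounded score range, which allows floor and ceiling effects. The two periods may be of different types. The model excludes general additive errors, such as logistic errors around a continuous trait. Like Ham and Miratrix, we exclude selection on the realized value of $Y_0$.

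### 2.2 Structures and Selection Rules

Let $P_z$ be the law of $\theta$ given $Z=z$. A *structure* is a collection $(q,\nu_0,\nu_1,h_0,h_1,P_0)$. A *selection rule* is a choice of $P_1$ with the same null sets as $P_0$. Together with the treated share, it determines $P(Z=1\mid\theta)$.

The density of the outcomes among controls is
$$f(y_0,y_1)=\nu_0(y_0)\,\nu_1(y_1)\,e^{K(h_0(y_0)+h_1(y_1))}, \tag{2}$$
where
$$K(s)=\log\int e^{\theta^\top s}\,\mu(d\theta),\qquad \mu(d\theta)=\frac{P_0(d\theta)}{C_0(\theta)C_1(\theta)}.$$
Let $\mathcal D$ be the interior of the set where $K$ is finite. For a control unit with score $s$, the posterior of $\theta$ is $e^{\theta^\top s-K(s)}\mu(d\theta)$. We call these laws, for $s\in\mathcal D$, the *posterior family*. Their mean is $m(s)=\nabla K(s)$ and their covariance is $K''(s)$.

**Definition 2.1 (Identification).** Two structures are *equivalent* if an affine bijection of the confounder carries the law $P_0$ and the conditional densities of one to those of the other. A structure is *identified* if every structure with the same $f$, of any dimension, is equivalent to it.

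The *counterfactual is identified* under a selection rule if all structures and selection rules that give the same law of $(Z,Y_0,Y_1)$ also give the same law of $Y_1(0)$ among the treated.

An identified counterfactual determines quantile effects and, when the means exist, the average treatment effect on the treated (ATT) on every scale.

## 3 The Identification of the Effect

In this section the outcomes are scalar, so $q=1$. Write the posterior variance as a function of the posterior mean, $K''(s)=V(m(s))$. We call the posterior family *quadratic* if $V$ is a polynomial of degree at most two.

Morris (1982) proved that there are exactly six kinds of quadratic natural exponential family. Up to an affine change of $s$ and the addition of an affine function to $K$, they are as follows, where $N$ is any positive integer and $\alpha$ any positive number.

| Family | $K(s)$ | $\mathcal D$ | $V''$ |
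|---|---|---|---|
| Normal | $s^2/2$ | $\mathbb R$ | $0$ |
| Poisson | $e^s$ | $\mathbb R$ | $0$ |
| Binomial | $N\log(1+e^s)$ | $\mathbb R$ | $-2/N$ |
| Gamma | $-\alpha\log s$ | $(0,\infty)$ | $2/\alpha$ |
| Negative binomial | $-\alpha\log\sinh s$ | $(0,\infty)$ | $2/\alpha$ |
| Generalized hyperbolic secant | $-\alpha\log\sin s$ | $(0,\pi)$ | $2/\alpha$ |

**Theorem 3.1 (Identification from one pre-treatment period).** Suppose Assumptions 1 and 2 hold with scalar outcomes. The following are equivalent.

1. The structure is identified.
2. The counterfactual is identified under every selection rule.
3. Either the posterior family is not quadratic, or it is binomial and both $h_0$ and $h_1$ have range $\mathbb R$.

The proof is in Appendix C. The analyst need not know that condition 3 holds, because the competing structures in Definition 2.1 include the exceptional ones. We now look at the result from two simpler angles.

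### 3.1 Reading the Score from the Controls

Define
$$\gamma=\partial_0\partial_1\log f,\qquad \kappa=\frac{\partial_0\partial_1\log|\gamma|}{\gamma}.$$
Here $\partial_0\partial_1$ is the limit of mixed difference quotients in $(y_0,y_1)$, so terms involving only one outcome drop out. The function $\gamma$ is the local dependence function of Holland and Wang (1987). Up to a constant factor, $\kappa$ is the curvature of the metric $\gamma\,dy_0\,dy_1$, a construction used by Kim and McCann (2010) in optimal transport.

**Lemma 3.2 (Curvature formula).** In the setting of Theorem 3.1,
$$\kappa(y_0,y_1)=V''\big(m(h_0(y_0)+h_1(y_1))\big).$$
Thus $\kappa$ is constant if and only if the posterior family is quadratic. Otherwise, on a dense open set,
$$\frac{\partial_0\kappa}{\partial_1\kappa}=\frac{h_0'(y_0)}{h_1'(y_1)}. \tag{3}$$

The curvature is therefore an observable function of the unknown score. Equation (3) recovers $h_0$ and $h_1$ up to a common factor and additive constants. It also gives a testable restriction, since its left side must factor.

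### 3.2 Normal Errors and Bounded Confounders

**Corollary 3.3.** In the setting of Theorem 3.1, the following hold.

(a) If $\theta$ is bounded and has infinite support, the structure is identified.

(b) Suppose $Y_t(0)=g_t(\beta_t\theta+\epsilon_t)$, where $\beta_t\ne0$, $g_t$ is $C^2$ with $g_t'>0$, and the errors $\epsilon_t\sim N(0,\sigma_t^2)$ are independent of each other and of $(\theta,Z)$. Then the structure is identified if and only if $\theta$ is not normal among controls.

Part (b) has the form of Reiersøl's (1950) theorem, although neither the scales $g_t$ nor the normality of the errors is known to the analyst.

Ham and Miratrix take $\theta$ to be normal within each treatment group, which is the exceptional case. Suppose instead that $\theta$ is normal in the whole population, and that $P(Z=1\mid\theta)$ is nonconstant and bounded away from one. The ratio of two distinct normal densities cannot be bounded away from both zero and infinity. So the controls are not normal, and the effect is identified.

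### 3.3 Takeaways

Within our model, the need for an outside value of the reliability is confined to the six families. Elsewhere the structure is identified, and with it the reliability of each outcome.

The exceptions include familiar models. Proportional hazards with a gamma frailty has a gamma posterior family. It is identified when the hazards are known to be proportional (Honoré, 1993), but not within our larger class. Two latent classes give the binomial family with $N=1$. There Theorem 3.1 agrees with the nonidentification found by Hall and Zhou (2003), and with the role of tail conditions in Jochmans, Henry and Salanié (2017).

## 4 Longer Panels and Multivariate Confounders

We now let $Y_0$ and $Y_1$ be vectors, such as scores in several subjects or several years. Only $Y_0$ must precede treatment entirely. Outcomes within a block need not be conditionally independent. The dimension $q$ is unknown, although Lemma 2.1 implies $q\le\min(d_0,d_1)$.

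One example is $Y_t(0)=g_t(B_t\theta+\epsilon_t)$, where $B_t$ has full column rank, $\epsilon_t$ is normal with any nonsingular covariance, and $g_t$ is an unknown smooth diffeomorphism that may mix coordinates.

Two possible identities for the posterior mean on $\mathcal D$ take the place of quadratic variance.

- **(E)** $e^{\lambda^\top s}\,\ell_1(m(s))=\ell_2(m(s))$, for some nonzero $\lambda\in\mathbb C^q$ and nonzero complex affine functions $\ell_1,\ell_2$.
- **(L)** $(Ms+c)^\top m(s)$ is affine in $s$, for some real matrix $M$ and real vector $c$ that are not both zero.

**Theorem 4.1 (Identification from two blocks).** Suppose Assumptions 1 and 2 hold. The structure is identified, and the counterfactual is identified under every selection rule, in each of the following cases.

(a) Neither (E) nor (L) holds.

(b) The vector $\theta$ is bounded and every hyperplane has $P_0$-probability zero.

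The proof is in Appendix B. Part (b) covers every bounded confounder with a density, whatever the dependence among its coordinates. It needs no third measurement, instrument or covariate.

The idea of the proof is as follows. Adding a vector to $h_0$ and subtracting it from $h_1$ leaves the interaction term in (2) unchanged. A competing structure supplies further motions with this property. All such motions form a finite-dimensional space closed under differentiation, so they are built from exponentials and polynomials. The exponential motions give (E), and the polynomial ones give (L).

These identities are necessary for a failure of identification, but not sufficient. For example, the uniform measure $\mu$ on a ball satisfies (L) through its rotations, and it is covered by part (b).

## 5 Deciding Whether to Match

Once the ATT is identified, so is the bias of DiD with or without matching. We now make this explicit on a scale supplied by the model. Take scalar outcomes with $h_t\in C^2$, and define
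$$v_t=1/h_t',\qquad a_t=-(v_t\nu_t)'/\nu_t .$$

**Assumption 3 (Tails).** For almost every $\theta$, the function $v_t(y)p_t(y\mid\theta)$ tends to zero at both ends of $\mathcal Y_t$. The outcome $Y_1(1)$ lies in $\mathcal Y_1$. The variables $\theta$, $a_0(Y_0)$, $a_1(Y_1(0))$ and $a_1(Y_1(1))$ are integrable.

Let $\tau_a=E[a_1(Y_1(1))-a_1(Y_1(0))\mid Z=1]$, and let $e(y)=P(Z=1\mid Y_0=y)$.

**Theorem 5.1 (Bias on the canonical scale).** Under Assumptions 1–3, with scalar outcomes and $h_t\in C^2$, DiD applied to $a_0(Y_0)$ and $a_1(Y_1)$ is unbiased for $\tau_a$. If it is preceded by perfect matching on $Y_0$, and the matched mean is finite, its bias is
$$E\big[v_0(Y_0)\,(\operatorname{logit}e)'(Y_0)\mid Z=1\big]. \tag{4}$$

The proof, in Appendix D, uses the identity of Hudson (1978) and Tweedie's formula (Efron, 2011). What Theorem 3.1 adds is that, under its condition 3, the controls determine $a_t$ and $v_t$ up to the origin and unit of $\theta$.

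In the linear normal model, $a_t(y)$ is $y/\beta_t$ up to a constant and $v_0=\sigma_0^2/\beta_0$. The slope of $\operatorname{logit}e$ is $\beta_0\delta/\operatorname{Var}(Y_0\mid Z=0)$, so (4) equals $\delta(1-r)$. Multiplying by $\beta_1$ returns the formula of Ham and Miratrix.

The scale can be estimated from linear equations. For every smooth compactly supported function $\chi$ on $\mathcal Y_0\times\mathcal Y_1$,
$$E\big[v_0(Y_0)\,\partial_0\chi-v_1(Y_1)\,\partial_1\chi-\{a_0(Y_0)-a_1(Y_1)\}\chi\ \big|\ Z=0\big]=0, \tag{5}$$
where $\chi$ and its derivatives are evaluated at $(Y_0,Y_1)$. Fix the origin and unit of $\theta$ by requiring $a_0(y^*)=0$ and $v_0(y^*)=1$ at a chosen point $y^*$. Let $\chi_1,\chi_2,\dots$ be test functions such that no nonzero continuous function is orthogonal to all of them in Lebesgue measure.

**Theorem 5.2 (Estimation).** Suppose the conditions of Theorem 5.1 hold and the posterior family is not quadratic. Suppose $(v_0,v_1,a_0,a_1)$ lies in a known finite-dimensional affine space of normalized quadruples, each with $v_t\in C^1$, $a_t$ continuous and $a_t(Y_t)$ square integrable.

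From $n$ independent and identically distributed units, solve the sample versions of (5) for $\chi_1,\dots,\chi_J$ by least squares. Let $\hat\tau_a$ be DiD on the estimated scales. Then for every sufficiently large fixed $J$, $\sqrt n(\hat\tau_a-\tau_a)$ converges to a centered normal law.

The latent distribution and the selection rule remain nonparametric in this theorem, and neither is estimated.

## 6 Concluding Remarks

For scalar outcomes with a smooth balancing score, we have determined exactly when one pre-treatment period overcomes latent confounding. The normal model, in which the trade-off between matching and differencing is usually studied, belongs to a short list of cases where it does not.

Our results have limits. They require continuous outcomes, conditional independence across the two periods, and Assumption 2. For $q>1$ we give sufficient conditions rather than a full classification. We prove no rate of convergence when the measurement functions are fully nonparametric, and recovering the effect on an arbitrary scale may require deconvolution. We also expect estimation to be imprecise near the six families. When the controls look close to jointly normal, the sensitivity analysis of Ham and Miratrix remains the appropriate tool.

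## A Proof of Lemma 2.1 and Basic Facts

**Proof of Lemma 2.1.** Fix $\xi^*$. Let $\mathcal V$ be the span, modulo constants, of the log likelihood ratios against $\xi^*$. Each element has the form $\ell_0(y_0)+\ell_1(y_1)$ and is constant on the level sets of $S$. At each point its gradient is therefore $b^\top(D_0S,D_1S)$ for some $b\in\mathbb R^k$.

Both Jacobians have rank $k$. So for any pair $(y_0,y_1)$, we have $D\ell_0(y_0)=0$ if and only if $D\ell_1(y_1)=0$. If either gradient vanishes at one point, both vanish everywhere. Hence evaluation of $D\ell_t$ at any point is injective on $\mathcal V$, and $\mathcal V$ is finite-dimensional.

Take the coordinates of $h_0+h_1$ to be a basis of $\mathcal V$. By injectivity each $Dh_t$ has full row rank. Expanding the log likelihood ratio of $\xi$ in this basis gives (1) with $\nu_t=p_t(\cdot\mid\xi^*)$.

If the smallest affine subspace carrying $\theta$ is proper, write $\theta=\theta_*+R\theta'$ on it, with $R$ of full column rank. Then replace $h_t$ by $R^\top h_t$ and $\nu_t$ by $\nu_te^{\theta_*^\top h_t}$. The resulting dimension is positive because the outcomes are dependent. The converse is immediate. ∎

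We use four facts. Tildes denote a second structure.

**Fact 1.** *The range of $h_0+h_1$ lies in $\mathcal D$.*

The range is open. Since $f$ is integrable, $K$ is finite on a dense subset of it. The set where $K$ is finite is convex, so the range lies in its interior. In particular $f$ is positive and $C^1$. On $\mathcal D$, the function $K$ is analytic and $K''$ is positive definite.

**Fact 2.** *Every factorization of $f$ of the form (2) comes from a structure, provided $\nu_t$ and $h_t$ are as in Lemma 2.1 and $\mu$ is a positive measure not carried by a hyperplane.*

Put $C_t(\theta)=\int\nu_te^{\theta^\top h_t}$ and $P_0=C_0C_1\mu$. By Tonelli's theorem $P_0$ has mass one.

**Fact 3.** *Two structures with the same $f$ are equivalent if $\tilde h_t=Rh_t+\text{const}$ for $t=0,1$, with the same invertible $R$.*

Replacing $\tilde\theta$ by $R^\top\tilde\theta$ and absorbing the constants in $\tilde C_t$, we may take $\tilde h_t=h_t$. Mixed derivatives of $\log f$ give $\tilde K''=K''$ on an open set. By uniqueness of Laplace transforms, $\tilde\mu$ is proportional to a translate of $\mu$. After translating $\tilde\theta$ we have $\tilde\mu\propto\mu$. Then (2) gives $\tilde\nu_t\propto\nu_t$, so the conditional densities agree and $\tilde P_0=P_0$.

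**Fact 4.** *If the structure is identified, the counterfactual is identified under every selection rule.*

The density of $Y_0$ among the treated is $\nu_0\int e^{\theta^\top h_0}C_0^{-1}\,dP_1$. It gives the Laplace transform of $P_1/C_0$ on the open set $h_0(\mathcal Y_0)$, where the transform is finite by the argument of Fact 1. This determines $P_1$, and hence $\int p_1(\cdot\mid\theta)\,dP_1$.

## B Proof of Theorem 4.1

Use the variables $x=h_0(y_0)$ and $u=-h_1(y_1)$, so that $s=x-u$. Call a function *additive* if it is a function of $x$ plus a function of $u$.

Fix open balls $B_0$ and $B_1$ in the ranges of $x$ and $u$. Let $\mathcal G$ be the space of pairs $(v,w)$ of $C^1$ vector fields on $B_0$ and $B_1$ for which
$$\{v(x)-w(u)\}^\top m(x-u)\quad\text{is additive.} \tag{6}$$
It contains the *trivial* pairs $(b,b)$, where $b$ is a constant vector.

### B.1 A competing structure gives elements of $\mathcal G$

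Suppose a second structure has the same $f$. Mixed derivatives of $\log f$ give
$$Dh_0^\top\,K''\,Dh_1=D\tilde h_0^\top\,\tilde K''\,D\tilde h_1 .$$
Comparing ranks gives $\tilde q=q$. Comparing row and column spaces shows that $Dh_t$ and $D\tilde h_t$ have the same kernel everywhere.

Near any pair $(y_0,y_1)$, the submersion theorem therefore gives $C^1$ diffeomorphisms $\phi$ and $\psi$, defined on small balls $B_0$ and $B_1$, with $\tilde h_0=\phi(x)$ and $-\tilde h_1=\psi(u)$. They satisfy
$$D\phi(x)^\top\,\tilde K''(\phi(x)-\psi(u))\,D\psi(u)=K''(x-u).$$
For fixed $u$ this expresses $D\phi$ as a smooth function of $(x,\phi(x))$. So $\phi$ is smooth, and likewise $\psi$.

The same equation says that $\tilde K(\phi(x)-\psi(u))-K(x-u)$ is additive. Let $v^{(j)}$ and $w^{(j)}$ be the $j$th columns of $(D\phi)^{-1}$ and $(D\psi)^{-1}$. The operator $v^{(j)}\cdot\nabla_x+w^{(j)}\cdot\nabla_u$ annihilates $\phi(x)-\psi(u)$ and preserves additivity. Hence $(v^{(j)},w^{(j)})\in\mathcal G$.

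Suppose these pairs are trivial near every $(y_0,y_1)$. Writing $D\tilde h_t=R_t(y_t)Dh_t$, we get $R_0(y_0)=R_1(y_1)$ for all $y_0$ and $y_1$. Both therefore equal one constant invertible matrix $R$. Since $\mathcal Y_t$ is connected, $\tilde h_t=Rh_t+\text{const}$, and Facts 3 and 4 finish the proof. It remains to show that the pairs are trivial.

### B.2 The form of $\mathcal G$

**Lemma B.1.** If (E) fails, every element of $\mathcal G$ is a pair of polynomial fields. In every case $\mathcal G$ is closed under $(v,w)\mapsto(\partial_jv,\partial_jw)$.

*Proof.* Taking mixed derivatives, (6) is equivalent to
$$Dv(x)^\top K''+K''Dw(u)+\sum_i\{v_i(x)-w_i(u)\}\,\partial_iK''=0, \tag{7}$$
where $K''$ is evaluated at $x-u$. Since $K''$ is invertible, we can solve for $Dv$ or for $Dw$, so the fields are smooth. Applying $\partial_{x_j}+\partial_{u_j}$ to (6) proves the closure property.

Suppose $v(x^*)$, $w(u^*)$ and $Dw(u^*)$ all vanish. With $u=u^*$, equation (7) is a homogeneous linear differential equation for $v$ along each ray from $x^*$. So $v\equiv0$, and the same argument then gives $w\equiv0$. Thus $\dim\mathcal G\le q^2+2q$.

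The operators $\partial_j$ commute on the complexification of $\mathcal G$. If all are nilpotent, every element is polynomial. Otherwise they have a joint eigenvector with eigenvalue $\lambda\neq0$. It has the form $(b_0e^{\lambda^\top x},b_1e^{\lambda^\top u})$ with $(b_0,b_1)\ne0$.

For this eigenvector write the expression in (6) as $A_0(x)-A_1(u)$. It is annihilated by $\partial_{x_j}+\partial_{u_j}-\lambda_j$. Hence $(\partial_j-\lambda_j)A_0$ and $(\partial_j-\lambda_j)A_1$ equal a common constant $c_j$.

Choose $i$ with $\lambda_i\ne0$, and add one constant to both $A_0$ and $A_1$ so that $c_i=0$. Commuting the operators gives $\lambda_ic_j=\lambda_jc_i=0$ for every $j$. So $A_0=k_0e^{\lambda^\top x}$ and $A_1=k_1e^{\lambda^\top u}$ for constants $k_0,k_1$. Dividing by $e^{\lambda^\top u}$ gives
$$e^{\lambda^\top s}\{b_0^\top m(s)-k_0\}=b_1^\top m(s)-k_1 .$$
This extends to $\mathcal D$ by analyticity. One of the two affine functions is nonzero and $m$ is an open map, so both are nonzero. This is (E). ∎

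**Lemma B.2.** Suppose (L) has no solution with $M=0$. Then every constant pair in $\mathcal G$ is trivial. Every pair of degree at most one has the form $(Mx+c_0,\,Mu+c_1)$, where $(Ms+c_0-c_1)^\top m(s)$ is affine on $\mathcal D$.

*Proof.* An additive smooth function of $x-u$ has zero Hessian, so it is affine. Applied to a constant pair $(c_0,c_1)$, and extended by analyticity, this makes $(c_0-c_1)^\top m$ affine on $\mathcal D$. Hence $c_0=c_1$.

The derivatives of a pair of degree one are constant pairs, so its two linear parts agree. The expression in (6) is then a function of $x-u$, and is affine. ∎

### B.3 Part (a)

If neither identity holds, Lemma B.1 makes every element of $\mathcal G$ polynomial. By Lemma B.2 every element of degree at most one is trivial. An element of higher degree would have a derivative of degree exactly one. So $\mathcal G$ contains only trivial pairs. ∎

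### B.4 Part (b)

The measure $\mu$ has the same null sets as $P_0$. It therefore has compact support and gives no mass to hyperplanes. Its Laplace transform is finite somewhere, hence everywhere.

Let $\mathcal C$ be the convex hull of the support. The mean map $m$ is a diffeomorphism from $\mathbb R^q$ onto the interior $\Omega$ of $\mathcal C$ (Brown, 1986, Theorem 3.6). After a linear change of $\theta$, we may assume that the uniform distribution on $\mathcal C$ has identity covariance.

*Step 1: (E) fails.* Suppose it holds. Then $\ell_2=\rho\,\ell_1$ on $\Omega$, where $\rho=\exp(\lambda^\top m^{-1})$ is smooth, nonvanishing and nonconstant.

If $\ell_1$ vanished at some $z\in\Omega$, we would have $\ell_2(z)=0$ and $D\ell_2=\rho(z)D\ell_1$. Then $\ell_2=\rho(z)\ell_1$, and $\rho$ would be constant. So neither $\ell_1$ nor $\ell_2$ vanishes on $\Omega$.

Each $\ell_j(\Omega)$ is thus a convex subset of $\mathbb C$ that omits zero, and it has a bounded continuous argument. It follows that $(\operatorname{Im}\lambda)^\top s$ is bounded on $\mathbb R^q$, so $\lambda$ is real.

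Multiplying (E) by $e^{K(s)}$ gives
$$\int e^{(\theta+\lambda)^\top s}\ell_1(\theta)\,d\mu=\int e^{\theta^\top s}\ell_2(\theta)\,d\mu .$$
So the complex measure $\ell_2\mu$ is the translate of $\ell_1\mu$ by $\lambda$. Both have the same support as $\mu$, because hyperplanes are null. A nonempty compact set cannot be invariant under a nonzero translation, so (E) fails.

*Step 2: Linear parts are skew-symmetric.* If $c^\top m$ is affine, it is constant because $m$ is bounded. Then $K''c=0$, so $c=0$. Lemma B.2 therefore applies.

Let $(Ms+c)^\top m(s)$ be affine, and let $s\mapsto e^{\eta M}s+c_\eta$ be the flow of the field $Ms+c$. Integrating along the flow gives
$$K(e^{\eta M}s+c_\eta)=K(s)+b_\eta^\top s+k_\eta$$
for some $b_\eta$ and $k_\eta$. The left side is the log Laplace transform of the image of $e^{c_\eta^\top\theta}\mu$ under $e^{\eta M^\top}$.

Comparing supports gives $e^{\eta M^\top}\mathcal C=\mathcal C+b_\eta$. So $e^{\eta M^\top}$ preserves the covariance of the uniform distribution on $\mathcal C$. It is therefore orthogonal for all $\eta$, and $M$ is skew-symmetric.

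*Step 3: All elements have degree at most one.* We use the fact that an array $T_{ijk}$ which is symmetric in $(i,j)$ and antisymmetric in $(j,k)$ vanishes. Indeed,
$$T_{ijk}=T_{jik}=-T_{jki}=-T_{kji}=T_{kij}=T_{ikj}=-T_{ijk}.$$
If $(v,w)\in\mathcal G$ has degree at most two, apply Step 2 to its derivatives. The array $\partial_i\partial_jv_k=\partial_i\partial_jw_k$ has both symmetries, so it vanishes. No element has degree two, and by differentiation none has higher degree.

*Step 4: The competing fields are trivial.* By Steps 2 and 3, each $Dv^{(i)}=M_i$ is constant and skew-symmetric. The vector $M_iv^{(j)}$ equals $\partial_i\partial_j(\phi^{-1})$ evaluated at $\phi(x)$, so it is symmetric in $(i,j)$.

The array $\langle M_iv^{(j)},v^{(k)}\rangle$ therefore has both symmetries and vanishes. The $v^{(j)}$ form a basis, so $M_i=0$. By Lemma B.2, each pair $(v^{(i)},w^{(i)})$ is trivial. ∎

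## C Proofs for Section 3

### C.1 Proof of Lemma 3.2

From (2), $\gamma=h_0'h_1'K''(S)$, so $\kappa=(\log K'')''/K''$ evaluated at $S$. Since $K''=V(m)$ and $m'=K''$, we have $(\log K'')'=V'(m)$ and $(\log K'')''=V''(m)K''$. This proves the formula.

The function $V''\circ m$ is analytic on the interval $\mathcal D$. Either it is constant, or its derivative has only isolated zeros. In the second case the chain rule gives (3) away from those zeros. ∎

### C.2 Theorem 3.1: condition 3 implies 1, and 1 implies 2

The second implication is Fact 4. For the first, we show that each of (E) and (L) forces a quadratic family.

Differentiating (E) gives
$$\lambda\,\ell_1(m)\,\ell_2(m)=m'\,(\ell_2'\ell_1-\ell_1'\ell_2).$$
The last factor is a constant, and it is nonzero because the left side is not identically zero. So $m'$ is a polynomial of degree at most two in $m$.

Under (L) with $M=0$, the function $m'$ is constant. Under (L) with $M\ne0$, we have $m=b+k/(Ms+c)$ with $k\neq0$, so $m'=-(M/k)(m-b)^2$. Theorem 4.1(a) thus identifies every structure whose posterior family is not quadratic.

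For a quadratic family we may take $K$ exactly as in the table. This only requires an affine change of $\theta$, a shift of $h_0$ and a rescaling of $\nu_0$.

Now suppose the family is binomial and both $h_t$ have range $\mathbb R$. By Lemma 3.2 any competing structure has $\tilde V''=-2/N$, so it is binomial with the same $N$. Put $\pi_t=e^{h_t}$ and $\tilde\pi_t=e^{\tilde h_t}$. Taking $N$th roots in (2) gives positive functions $A_t(y_t)$ with
$$1+\pi_0\pi_1=A_0A_1\,(1+\tilde\pi_0\tilde\pi_1).$$
Both sides are factorizations of a kernel of rank two. So there is an invertible $2\times2$ matrix $G$ with
$$A_0\,(1,\tilde\pi_0)=(1,\pi_0)\,G,\qquad A_1\,(1,\tilde\pi_1)^\top=G^{-1}(1,\pi_1)^\top .$$
The left sides are positive and each $\pi_t$ ranges over $(0,\infty)$. Hence $G$ and $G^{-1}$ both have nonnegative entries, so $G$ is diagonal or antidiagonal. Then $\tilde h_t=\pm h_t+\text{const}$ with a common sign, and Fact 3 applies. ∎

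### C.3 Theorem 3.1: condition 2 implies 3

Define the *retest law* of a structure as the law of two conditionally independent copies of $Y_1(0)$ given $\theta\sim P_0$. It determines, and by polarization is determined by, the quadratic form
$$Q(\zeta)=\int E[\zeta(Y_1(0))\mid\theta]^2\,dP_0$$
on bounded measurable functions $\zeta$.

**Lemma C.1.** If some structure with the same $f$ has a different retest law, then condition 2 fails.

*Proof.* Choose $\zeta$ with $Q(\zeta)\ne\tilde Q(\zeta)$. The two structures give the same law of $Y_1$ among controls, so adding a constant to $\zeta$ does not change $Q-\tilde Q$. After rescaling we may assume $\inf\zeta>0$ and $E[\zeta(Y_1)\mid Z=0]=1$.

In each structure, take the selection rule $dP_1/dP_0=E[\zeta(Y_1(0))\mid\theta]$. In both, the density of $Y_0$ among the treated is $\int\zeta(y_1)f(y_0,y_1)\,dy_1$. Use the same treated share, and give $Y_1(1)$ the same conditional law given $Y_0$. The observed laws then agree. The treated means of $\zeta(Y_1(0))$ are $Q(\zeta)$ and $\tilde Q(\zeta)$, which differ. ∎

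Suppose condition 3 fails. We construct a structure with the same $f$ and a different retest law.

**Normal, Poisson and binomial families.** In the binomial case, suppose first that the range of $h_0$ is not $\mathbb R$. Replacing $\theta$ by $N-\theta$ if necessary, we have $e^{h_0}>\varepsilon$ for some $\varepsilon>0$. Define a kernel $\Lambda(\theta,d\eta)$ and the other quantities as follows.

| | Normal | Poisson | Binomial |
|---|---|---|---|
| $\mu$ | $N(0,1)$ | $1/\theta!$ | $\binom N\theta$ |
| $\Lambda$ | $N(\theta,1)$ | $1/(\eta-\theta)!,\ \eta\ge\theta$ | $\binom\theta\eta\varepsilon^{\theta-\eta},\ 0\le\eta\le\theta$ |
| $\tilde\mu$ | $N(0,2)$ | $\mu$ | $\mu$ |
| $\tilde h_0$ | $h_0$ | $h_0$ | $\log(e^{h_0}-\varepsilon)$ |
| $\tilde h_1$ | $h_1/2$ | $\log(1+e^{h_1})$ | $h_1-\log(1+\varepsilon e^{h_1})$ |
| $b_0$ | $e^{h_0^2/2}$ | $\exp(e^{h_0})$ | $1$ |
| $b_1$ | $e^{h_1^2/4}$ | $1$ | $(1+\varepsilon e^{h_1})^N$ |

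Completing the square, or using the exponential series and the binomial theorem, gives
$$\int_\eta e^{\eta\tilde h_0}\Lambda(\theta,d\eta)=b_0\,e^{\theta h_0},\qquad \int_\theta e^{\theta h_1}\mu(d\theta)\Lambda(\theta,d\eta)=b_1\,e^{\eta\tilde h_1}\tilde\mu(d\eta).$$
Consider the measure
$$(\nu_0/b_0)\,e^{\eta\tilde h_0}\;\Lambda(\theta,d\eta)\,\mu(d\theta)\;\nu_1e^{\theta h_1}\;dy_0\,dy_1 .$$
By the first identity, integrating out $\eta$ returns the original structure. By the second identity and Fact 2, integrating out $\theta$ gives a structure with confounder $\eta$ and the same $f$.

Under this measure $(Y_0,\eta,\theta,Y_1)$ is a Markov chain, and neither of $\theta$ and $\eta$ is a function of the other. Let $\zeta$ be bounded and strictly increasing. Since $h_1$ is strictly monotone, so is $E[\zeta(Y_1)\mid\theta]$ as a function of $\theta$. It is therefore not a function of $\eta$. Its conditional expectation given $\eta$ is $E[\zeta(Y_1)\mid\eta]$, so Jensen's inequality gives $\tilde Q(\zeta)<Q(\zeta)$.

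If only $h_1$ has restricted range in the binomial case, exchange the two periods in the construction. The chain becomes $(Y_0,\theta,\eta,Y_1)$, and the same argument gives $\tilde Q(\zeta)>Q(\zeta)$.

**Gamma, negative binomial and hyperbolic secant families.** Again put $x=h_0$ and $u=-h_1$. Then $e^{K(x-u)}=\operatorname{sn}(x-u)^{-\alpha}$, where $\operatorname{sn}$ is the identity, $\sinh$ or $\sin$. Let $\mathbf c(x)$ be $(1,x)$, $(\cosh x,\sinh x)$ or $(\cos x,\sin x)$, respectively. In each case
$$\operatorname{sn}(x-u)=\det(\mathbf c(u),\mathbf c(x)),\qquad\det(\mathbf c,\mathbf c')=1 .$$
For a real $2\times2$ matrix $G$ of determinant one, write $G\mathbf c=\rho\,(\cos\phi,\sin\phi)$ with $\rho>0$ and $\phi$ smooth on $\mathbb R$. Then $\phi'=\rho^{-2}$ and
$$\operatorname{sn}(x-u)=\rho(x)\rho(u)\sin(\phi(x)-\phi(u)).$$
As $x-u$ increases from zero through $\mathcal D$, the difference $\phi(x)-\phi(u)$ increases from zero and its sine stays positive. It therefore stays in $(0,\pi)$. By Fact 2, each $G$ gives a hyperbolic secant structure with the same $f$, in which $\tilde h_0=\phi(x)$ and $\tilde h_1=-\phi(u)$.

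Suppose all these structures had the same retest law. Let $\Gamma(u,u')$ be the mixed derivative of its log density in the coordinates $(u,u')$. The retest density has the form (2) with $\tilde h_1$ in both positions. So $\Gamma$ is smooth and positive, and $\Gamma/\{\phi'(u)\phi'(u')\}$ is a function of $\phi(u)+\phi(u')$.

With $w=1/\phi'=\|G\mathbf c\|^2$, this gives
$$\partial_u\{w(u)\Gamma(u,u')\}=\partial_{u'}\{w(u')\Gamma(u,u')\}. \tag{8}$$
Equation (8) is linear in $w$, and the matrices $G^\top G$ span the symmetric matrices. So (8) holds for every quadratic form in $\mathbf c$.

Take $w(u)=\operatorname{sn}(u-u^*)^2$ with $u^*$ in the range of $u$. This function has a double zero at $u^*$, so the right side of (8) vanishes at $u'=u^*$. Hence $w(u)\Gamma(u,u^*)$ is constant. It is zero at $u^*$ and positive at nearby points, a contradiction.

At least one of these structures therefore has a retest law different from the original one. Lemma C.1 completes the proof of Theorem 3.1. ∎

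### C.4 Proof of Corollary 3.3

For (a), the only quadratic family with bounded support is the binomial, whose support is finite.

For (b), model (1) holds with $h_t=\beta_tg_t^{-1}/\sigma_t^2$ and $C_t(\theta)\propto\exp\{\beta_t^2\theta^2/(2\sigma_t^2)\}$. Both $h_t$ have range $\mathbb R$, so $\mathcal D=\mathbb R$. This excludes the last three families and makes the binomial case identified.

We also have $P_0\propto e^{c\theta^2}\mu$ with $c>0$. This measure has infinite mass if $\mu$ is of Poisson type. It is normal exactly when $\mu$ is of normal type. Theorem 3.1 gives the claim. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Differentiating (1) gives
$$\{v_t\,p_t(\cdot\mid\theta)\}'=(\theta-a_t)\,p_t(\cdot\mid\theta). \tag{9}$$
Integrating over $\mathcal Y_t$ and using Assumption 3 gives $E[a_t(Y_t(0))\mid\theta]=\theta$. So $a_1(Y_1(0))-a_0(Y_0)$ has mean zero in both groups, and DiD is unbiased.

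After perfect matching the pre-treatment terms cancel, and the bias is
$$E\big[\,E(\theta\mid Y_0,Z=1)-E(\theta\mid Y_0,Z=0)\ \big|\ Z=1\big].$$
Let $f_z$ be the density of $Y_0$ in group $z$. The ratio $f_z/\nu_0$ is a Laplace transform evaluated at $h_0(y)$, which lies in the interior of its domain. Differentiating gives
$$E(\theta\mid Y_0=y,Z=z)=v_0(y)\,\{\log(f_z/\nu_0)\}'(y).$$
Subtracting, and using $\{\log(f_1/f_0)\}'=(\operatorname{logit}e)'$, gives (4). ∎

**Proof of Theorem 5.2.** For a candidate $(\bar v_0,\bar v_1,\bar a_0,\bar a_1)$, integration by parts turns the left side of (5) into $-\int\chi H$, where
$$H=\partial_0(\bar v_0f)-\partial_1(\bar v_1f)+(\bar a_0-\bar a_1)f$$
is continuous. By (2), the true functions satisfy $\partial_t(v_tf)=\{m(S)-a_t\}f$. For them $H=0$, which proves (5).

Conversely, suppose a candidate satisfies (5) for every $\chi_j$. Then $H=0$. Dividing by $f$ shows that $(\bar v_0h_0'-\bar v_1h_1')\,m(S)$ is additive. So $(\bar v_0h_0',\bar v_1h_1')$, written as functions of $x$ and $u$, belongs to $\mathcal G$.

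By Appendices B.3 and C.2, $\mathcal G$ contains only trivial pairs. Hence $\bar v_t=cv_t$ for a common constant $c$, and the normalization gives $c=1$. Now $H=0$ gives $\bar a_0(y_0)-a_0(y_0)=\bar a_1(y_1)-a_1(y_1)$. Both sides are constant, and the normalization makes them zero.

The solution sets of the first $J$ equations are thus decreasing affine subspaces of a finite-dimensional space, and their intersection is one point. They equal that point for all large $J$, so the population linear system then has full column rank.

Consequently $\hat\tau_a$ is a function of finitely many sample means, which is smooth near their expectations and equals $\tau_a$ there. The terms in (5) are bounded and the remaining terms have finite variance. The central limit theorem and the delta method complete the proof. ∎
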